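# Tight complexity of gradient minimization in the maximum norm and other symmetric norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Ouyang and Zhang bounded the cost of making the Euclidean norm of the gradient small for convex, strongly convex and nonconvex $L$-smooth functions. We keep their Euclidean assumptions and determine how far their bounds can be improved when the gradient is measured in any symmetric norm dominated by the Euclidean norm. For the criterion $\|\nabla f(\hat x)\|_\infty\le\varepsilon$, the dimension-free number of evaluations of $(f,\nabla f)$ is, up to universal constants:

a) $(LD/\varepsilon)^{2/5}$ for convex functions, where $D$ bounds the initial distance to a minimizer;

b) $\min\{(\kappa G^2/\varepsilon^2)^{1/3},\sqrt\kappa\}+\sqrt\kappa\log_+\big(G/(\kappa^{1/4}\varepsilon)\big)$ for strongly convex functions, where $\kappa$ is the condition number and $G$ bounds the Euclidean norm of the initial gradient;

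c) $L^{1/3}l^{2/3}\Delta/\varepsilon^2+(L\Delta/\varepsilon^2)^{1/3}$ for functions with lower curvature $l\le L$ and initial gap at most $\Delta$.

The lower bounds hold for all randomized algorithms in sufficiently high dimension. They require $\varepsilon$ to be below a fixed fraction of $LD$, $G$ and $\sqrt{L\Delta}$, respectively, and $\kappa\ge1024$ in b). One deterministic algorithm attains all three bounds. It needs neither the convexity status nor any problem parameter except a lower estimate $L_0$ of $L$, at an additive cost $O(\log(2L/L_0))$. We count oracle calls only and make no claim about arithmetic cost.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $L$-smooth: $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$, where $\|\cdot\|$ is the Euclidean norm. Given a point $x_0$ and an oracle returning $(f(x),\nabla f(x))$, we seek $\hat x$ with

$$\|\nabla f(\hat x)\|_\diamond\le\varepsilon .$$

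We call $\|\cdot\|_\diamond$ the *test norm*. We study the three classes of Lan, Ouyang and Zhang [13]:

- **(a)** $f$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.
- **(b)** $f$ is $\mu$-strongly convex and $\|\nabla f(x_0)\|\le G$. We write $\kappa=L/\mu$.
- **(c)** $f$ has lower curvature $l\in[0,L]$, that is, $f+\frac l2\|\cdot\|^2$ is convex, and $f(x_0)-\inf f\le\Delta$.

The Euclidean test norm is well understood. The optimal convex rate was reached in [10, 19]. The accumulative regularization method of [13], which has a precursor in [1], treats all three classes and has parameter-free versions. Matching lower bounds go back to [18] for convex problems. Zhou and Gu [23] proved the lower bound $\sqrt{Ll}\,\Delta/\varepsilon^2$ for linear-span methods; see also [4, 5].

Software often uses a weaker test. For instance, L-BFGS-B [24] checks the largest entry of the projected gradient. The bounds of [13] remain valid for this test, and a method whose output commutes with rotations cannot profit from it: the three classes are rotation invariant, so an instance can be rotated until the final gradient lies on a coordinate axis. We ask whether other methods can profit, and by how much.

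Two lines of work are close to this question. The first studies gradient minimization in $\ell_p$ spaces [6, 11, 20, 22]. There, smoothness and distance are measured in the norm dual to the test norm, so the function class changes with the test. For $1<p\le2$ the exponent of $1/\varepsilon$ is still $1/2$.

The second concerns Guzmán's problem [8] of minimizing a convex function over a ball that does not match its smoothness norm. This was recently solved up to logarithmic factors [3, 16, 17]; see also [14]. In particular, the objective gap of a Euclidean-smooth convex function on the $\ell_1$ ball can be made $\tilde O(N^{-3})$ with $N$ queries [16]. The same phenomenon drives our upper bounds. To our knowledge, its consequences for stationarity on the classes (a)–(c) have not been determined.

To state the results, let the test norm be defined on finitely supported sequences. Throughout, we assume that it is *symmetric*, meaning invariant under permutations and sign changes of the coordinates, and that $\sup\{\|g\|_\diamond:\|g\|\le1\}=1$. For real $m\ge1$ put

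$$\omega(m):=\sup\{\|g\|_\diamond:\ \|g\|_\infty\le1,\ \|g\|^2\le m\},\qquad \Gamma(m):=\frac{m^3}{\omega(m)^2}.$$

Let $\Phi$ and $\Psi$ be the inverses of $m\mapsto\Gamma(m)$ and $m\mapsto m\sqrt{\Gamma(m)}$ on $[1,\infty)$, extended by the value $1$ on $(0,1)$. Define

$$
\begin{aligned}
N_a&:=\Psi(LD/\varepsilon),\\
N_b&:=\min\{\Phi(\kappa G^2/\varepsilon^2),\sqrt\kappa\}+\sqrt\kappa\log_+(\varepsilon_0/\varepsilon), &\varepsilon_0&:=G\,\omega(\sqrt\kappa)/\kappa^{1/4},\\
N_c&:=\Phi(L/\bar l)\,\bar l\Delta/\varepsilon^2, &\bar l&:=\max\{l,\varepsilon^2/\Delta\}.
\end{aligned}
$$

For the $\ell_q$ norm with $2\le q\le\infty$, we have $\omega(m)=m^{1/q}$ at integers $m$. Hence $\Phi(r)\asymp r^{q/(3q-2)}$ and $\Psi(r)\asymp r^{2q/(5q-2)}$ for $r\ge1$. The two endpoints give the following orders.

| | Euclidean norm | Maximum norm |
|---|---|---|
| $N_a$ | $(LD/\varepsilon)^{1/2}$ | $(LD/\varepsilon)^{2/5}$ |
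| $N_b$, for $\varepsilon/G$ a small constant | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| $N_c$, for $l\le\varepsilon^2/\Delta\le L$ | $(L\Delta/\varepsilon^2)^{1/2}$ | $(L\Delta/\varepsilon^2)^{1/3}$ |
| $N_c$, for $l\ge\varepsilon^2/\Delta$ | $L^{1/2}l^{1/2}\Delta/\varepsilon^2$ | $L^{1/3}l^{2/3}\Delta/\varepsilon^2$ |

Our contributions are as follows.

First, we prove that $N_a$, $N_b$ and $N_c$ are lower bounds, up to a universal constant, for randomized algorithms in high dimension (Theorem 2.1). The theorem assumes that $\varepsilon$ is at most $10^{-5}$ times $LD$, $G$ or $\sqrt{L\Delta}$, and that $\kappa\ge1024$ in (b). Random rotations, the usual device against randomized algorithms, would make the maximum norm of the gradient small. We instead hide each variable of a chain among decoys that share a budget constraint. The chain uses two length scales, and their balance gives the factor $L^{1/3}l^{2/3}$.

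Second, we give a form of accumulative regularization whose penalties are unsquared dual norms. For convex $f$, it turns an objective gap $\Delta$ into a gradient of test norm $\varepsilon$ with $O(1)\Phi(L\Delta/\varepsilon^2)$ queries (Theorem 3.1).

Third, we build one deterministic algorithm that attains all three bounds from an estimate $L_0\le L$, with an additive term $O(\log(2L/L_0))$ (Theorem 4.2). It uses exact barycenters of log-concave densities and exact solutions of explicit convex subproblems. With $L_0=L$, the upper and lower bounds agree up to constants that do not depend on the test norm.

### 1.1 Notation and organization of the paper

We write $[t]_+=\max\{t,0\}$ and $\log_+t=[\log t]_+$, and $O(1)$ denotes a universal constant. The dual of the test norm is $\|\cdot\|_*$. Both norms are symmetric, hence monotone in the absolute values of the coordinates, and $\|x\|_\diamond\le\|x\|\le\|x\|_*$.

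By definition $\omega(1)=1$ and $\omega(m)\le\omega(tm)\le\sqrt t\,\omega(m)$ for $t,m\ge1$. Thus $t^2\Gamma(m)\le\Gamma(tm)\le t^3\Gamma(m)$, so $\Phi$ and $\Psi$ are well defined and nondecreasing. For $r>0$ and $t\ge1$ it follows that

$$\Phi(tr)\le\sqrt t\,\Phi(r),\quad \Psi(tr)\le\sqrt t\,\Psi(r),\quad \Phi(r/t)\le1+t^{-1/3}\Phi(r),\quad \Phi(r)\ge r^{1/3}.\tag{1.1}$$

In particular $1+\log_+r\le O(1)\Phi(r)$. If $r_1,\dots,r_k\le r$ are distinct terms of a geometric sequence with a fixed numerical ratio, then

$$\sum_{i=1}^k\Phi(r_i)\le k+O(1)\Phi(r).\tag{1.2}$$

We also note that $\varepsilon_0\le G$ and $\Gamma(\sqrt\kappa)=\kappa G^2/\varepsilon_0^2$.

Section 2 proves the lower bounds. Section 3 develops the regularization method for convex problems, and Section 4 derives the parameter-free algorithms. Section 5 lists open questions.

## 2 Lower complexity bounds

We use three known ideas: smoothing a nonsmooth hard function by infimal convolution [9], inserting convex stretches between nonconvex links [5, 23], and using flat regions to defeat randomization [4, 21]. We take $x_0=0$. The hard functions are first built with $L=1$ and rescaled at the end.

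### 2.1 The hard instances

The first lemma supplies the directions that carry our variables. A *copy* of a vector is its image under a permutation of coordinates. For $\ell_q$ norms one can take $v$ to be a coordinate vector.

**Lemma 2.1.** *For each integer $m\ge1$ there is a finitely supported $v$ with $\|v\|=1$ such that, for any $k\le m$ disjointly supported copies $v_1,\dots,v_k$ of $v$ and any $g$,*

$$\sum_{i=1}^k|\langle g,v_i\rangle|\le\frac{2m}{\omega(m)}\|g\|_\diamond .$$

*Proof.* Choose $a$ with $1\ge a_1\ge a_2\ge\dots\ge0$, $\|a\|^2\le m$ and $\|a\|_\diamond\ge\omega(m)/\sqrt2$. Let $u=(a_1,a_{m+1},a_{2m+1},\dots)$, regarded as a finite vector. Then $\|u\|^2\le1+\|a\|^2/m\le2$.

The concatenation $u^{(m)}$ of $m$ copies of $u$ dominates a permutation of $a$, so $\|u^{(m)}\|_\diamond\ge\omega(m)/\sqrt2$. Average a norming functional of $u^{(m)}$ over the cyclic shifts of the $m$ copies. The result is a concatenation $y^{(m)}$ with $\|y^{(m)}\|_*\le1$ and $m\langle y,u\rangle\ge\omega(m)/\sqrt2$.

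Hence $\|y\|\ge\omega(m)/(2m)$, and $v=y/\|y\|$ satisfies $\|v^{(m)}\|_*\le2m/\omega(m)$. By symmetry and monotonicity, every sum $\sum_{i\le k}\pm v_i$ obeys the same bound. Pairing such a sum with $g$ proves the claim. ∎

Fix integers $m,T\ge1$ and put $\rho=1+1/m$. We use two families of chains on the indices $1,\dots,T$. Each has weights $c_i$, a set $J$, a set of *heavy* indices, and parameters $B$ and $\nu\ge0$.

- **Family C (convex).** Here $c_i=\rho^{-2(i-1)}$ and $J=\emptyset$. Only index $1$ is heavy. We require $B\ge8\sqrt m$ and $\nu(B^2+64m^2)\le1/4$.
- **Family N (nonconvex).** Here $c_i=1$, and $J$ consists of the multiples of $m$ up to $T$. The heavy indices are those in $J$. We require $B\ge8$ and $\nu=0$.

The remaining indices are *light*. Set $\theta_i=1$ for $i\in J$ and $\theta_i=1/m$ otherwise. Set $b_i=B$ for heavy $i$ and $b_i=8\sqrt{mc_i}$ for light $i$. In both families,

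$$b_i^2\ge64c_i/\theta_i.\tag{2.1}$$

With $w_0=1$ and $\theta_0=1$, define for $w\in\mathbb R^T$

$$H(w):=\sum_{i=1}^Tc_i\big[(1-w_i)-(1+\theta_{i-1})(1-w_{i-1})\big]_+-4\sum_{i\in J}\big[w_i-\tfrac14\big]_+^2 .\tag{2.2}$$

Next we hide the variables. Let $M=64mT^2$ and $Z=Z_1\times\dots\times Z_T$, where

$$Z_i:=\Big\{z_i\in[0,b_i]^M:\ \sum_{k=1}^Mz_{ik}\le2b_i\Big\}.$$

For $\xi\in\{1,\dots,M\}^T$ put $w_i(z)=z_{i\xi_i}/b_i$ and $F(z)=H(w(z))+\frac\nu2\|z\|^2$. The variables $z_{ik}$ with $k\ne\xi_i$ are decoys.

Finally, choose unit vectors $v_{ik}\in\mathbb R^n$ with pairwise disjoint supports. For light $i$ they are copies of the vector of Lemma 2.1 with parameter $m$. For heavy $i$ they are copies of the vector with parameter $1$. Let $V$ be the matrix with these orthonormal columns, and define

$$f_\xi(x):=\min_{z\in Z}\Big\{F(z)+\tfrac12\|Vz-x\|^2\Big\}.\tag{2.3}$$

**Lemma 2.2.** *Problem (2.3) is strongly convex, and its solution $z(x)$ satisfies $\nabla f_\xi(x)=x-Vz(x)$. The function $f_\xi$ is $1$-smooth, with $f_\xi(0)\le1$ and $\inf f_\xi\ge-9|J|/4$. In Family C, $f_\xi$ is convex with modulus $\nu/(1+\nu)$, and $\|\nabla f_\xi(0)\|\le1/B$. In Family N, it has lower curvature at most $10/B^2$.*

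*Proof.* Let $\nu'=\nu$ in Family C and $\nu'=-8/B^2\ge-1/8$ in Family N. Then $F-\frac{\nu'}2\|\cdot\|^2$ is convex, and

$$\tfrac12\|x\|^2-f_\xi(x)=\max_{z\in Z}\big\{\langle V^\top x,z\rangle-F(z)-\tfrac12\|z\|^2\big\}.$$

The right side is the conjugate of a $(1+\nu')$-strongly convex function, evaluated at $V^\top x$. It is therefore convex and $(1+\nu')^{-1}$-smooth, with gradient $Vz(x)$. So the curvature of $f_\xi$ lies between $\nu'/(1+\nu')$ and $1$, which gives the smoothness and curvature claims. The bounds on the values follow from $F(0)=1$ and $F\ge-9|J|/4$ on $Z$.

In Family C let $z=z(0)$. Strong convexity of (2.3) gives $1=F(0)\ge F(z)+\|z\|^2$. The first term of $H$ gives $F(z)\ge1-\|z\|/B$. Hence $\|\nabla f_\xi(0)\|=\|z\|\le1/B$. ∎

We record the optimality conditions of (2.3). Write $z=z(x)$ and $w=w(z)$. Then

$$g_{ik}:=\langle\nabla f_\xi(x),v_{ik}\rangle=(V^\top x)_{ik}-z_{ik}=\frac{\eta_i}{b_i}\mathbf 1_{\{k=\xi_i\}}+\nu z_{ik}+\lambda_i+\beta_{ik},\tag{2.4}$$

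where

$$\eta_i=(1+\theta_i)c_{i+1}\pi_{i+1}-c_i\pi_i-8\,\mathbf 1_{\{i\in J\}}\big[w_i-\tfrac14\big]_+ .$$

The multipliers have the following properties.

- $\pi_i\in[0,1]$. It equals $1$ if the $i$-th bracket in the first sum of (2.2) has a positive argument, and $0$ if the argument is negative. We set $\pi_{T+1}=c_{T+1}=0$.
- $\lambda_i\ge0$, and $\lambda_i=0$ unless $\sum_kz_{ik}=2b_i$.
- $\beta_{ik}\ge0$ if $z_{ik}>0$, and $\beta_{ik}\le0$ if $z_{ik}<b_i$.

In both families $|\eta_i|\le7c_i$.

### 2.2 Complexity analysis

We first show that the gradient is large until the last variable of the chain reaches $1$.

**Proposition 2.1.** *If $w_T(z(x))<1$, then*

$$\|\nabla f_\xi(x)\|_\diamond\ge\frac{\sqrt{c_T}}{48\big(B+8\sqrt{\Gamma(m)}\big)}.\tag{2.5}$$

*Proof.* Let $\gamma_i=\max_k|g_{ik}|$. If $\lambda_i>0$, the entries of $z_i$ sum to $2b_i$. Some decoy $z_{ik}$ is then positive, and (2.4) gives $g_{ik}\ge\lambda_i$. So $\lambda_i\le\gamma_i$ in every case. If $w_i<1$, then (2.4) with $k=\xi_i$ gives $-\gamma_i\le\eta_i/b_i+\nu b_i+\gamma_i$. Thus

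$$2b_i\gamma_i\ge-\eta_i-\nu b_i^2\qquad\text{whenever }w_i<1.\tag{2.6}$$

Let $j$ be the first index with $w_j<1$. The argument of the $j$-th bracket is $1-w_j>0$, so $\pi_j=1$. Let $k\ge j$ be the first index such that $\pi_{k+1}=0$, or $k\in J$, or $k=j+m-1$. Put $I=\{j,\dots,k\}$.

For $j<i\le k$ we have $\pi_i>0$, and hence $1-w_i\ge(1+\theta_{i-1})(1-w_{i-1})$. Therefore $w_i<1$ for all $i\in I$. Since $i\notin J$ for $j\le i<k$, telescoping gives

$$\sum_{i\in I}\rho^{i-j}\eta_i=-c_j+\rho^{k-j}\zeta,\qquad \zeta:=(1+\theta_k)c_{k+1}\pi_{k+1}-8\,\mathbf 1_{\{k\in J\}}\big[w_k-\tfrac14\big]_+ .$$

We claim that $\rho^{k-j}\zeta\le c_j/2$. There are three cases.

- If $\pi_{k+1}=0$, then $\zeta\le0$.
- If $\pi_{k+1}>0$ and $k\in J$, then $2(1-w_k)\le1-w_{k+1}\le1$. So $w_k\ge1/2$ and $\zeta\le2-2=0$.
- Otherwise $I$ consists of $m$ consecutive indices outside $J$, which is possible only in Family C. Then $\rho^{k-j}\zeta\le\rho^mc_{j+m}=\rho^{-m}c_j\le c_j/2$.

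The set $I$ contains at most one heavy index, and $c_j=1$ if it contains one. In Family C this gives

$$\nu\sum_{i\in I}\rho^{i-j}b_i^2\le\nu(B^2+64m^2)c_j\le c_j/4,$$

while in Family N the left side is zero. Summing (2.6) with the weights $\rho^{i-j}\le3$, we obtain

$$\sum_{i\in I}b_i\gamma_i\ge c_j/24 .$$

We now bound the left side using Lemma 2.1. A heavy index contributes at most $2B\|\nabla f_\xi(x)\|_\diamond$. There are at most $m$ light indices in $I$, each with $b_i\le8\sqrt{mc_j}$. Together they contribute at most

$$8\sqrt{mc_j}\cdot\frac{2m}{\omega(m)}\|\nabla f_\xi(x)\|_\diamond=16\sqrt{c_j\Gamma(m)}\,\|\nabla f_\xi(x)\|_\diamond .$$

Hence $c_j/24\le\sqrt{c_j}\big(2B+16\sqrt{\Gamma(m)}\big)\|\nabla f_\xi(x)\|_\diamond$. Since $c_j\ge c_T$, this proves (2.5). ∎

The next result allows any *local oracle*, meaning one whose answer at $x$ is the same for any two functions that agree near $x$.

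**Proposition 2.2.** *For every randomized algorithm that makes fewer than $T$ queries to a local oracle, there is $\xi$ such that its output on $f_\xi$ satisfies (2.5) with probability at least $3/4$.*

*Proof.* Let $\Pi_i$ be the Euclidean projection onto $Z_i$. Define

$$p_i(x)=\Pi_i\big((V^\top x)_i/(1+\nu)\big),\qquad E_i(x)=\{k:\ p_{ik}(x)\ge b_i\theta_i/8\}.$$

These do not depend on $\xi$. The budget constraint gives $|E_i(x)|\le16/\theta_i\le16m$. By (2.4),

$$z_i(x)=\Pi_i\Big(\frac{(V^\top x)_i-(\eta_i/b_i)e_{\xi_i}}{1+\nu}\Big),$$

where $e_k$ is the $k$-th coordinate vector. Projections are nonexpansive, so (2.1) yields $\|z_i(x)-p_i(x)\|\le7c_i/b_i<b_i\theta_i/8$. Consequently,

$$\xi_i\notin E_i(x)\quad\Longrightarrow\quad w_i(z(x))<\theta_i/4.\tag{2.7}$$

Let $H^t$ be obtained from (2.2) by keeping only the terms with $i\le t$ in both sums. Let $f^t_\xi$ be defined by (2.3) with $H^t$ in place of $H$. It depends only on $\xi_1,\dots,\xi_t$. The omitted terms vanish on

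$$U_t=\{z\in Z:\ w_i(z)<\theta_i/4\ \text{ for all } i\ge t\},$$

which is relatively open in $Z$.

Suppose that $\xi_i\notin E_i(x)$ for all $i\ge t$. By continuity of the $p_i$, the same holds at every $x'$ near $x$. Then $z(x')\in U_t$ by (2.7). So $z(x')$ is a local, hence global, solution of the strongly convex problem defining $f_\xi^t(x')$. It follows that $f_\xi=f^t_\xi$ near $x$.

Now fix the random seed of the algorithm and draw $\xi$ uniformly. We may assume that exactly $T-1$ queries are made. Consider the run in which the $t$-th query $x^t$ is answered using $f^t_\xi$, and let $x^T$ be its output. The point $x^t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Therefore

$$\Pr\big[\xi_i\in E_i(x^t)\text{ for some }t\le i\le T\big]\le T^2\cdot16m/M=1/4 .$$

Outside this event, induction on $t$ shows that the run coincides with the true run on $f_\xi$. Moreover $w_T(z(x^T))<1$ by (2.7), so Proposition 2.1 applies. Averaging over the seed and then fixing a suitable $\xi$ completes the proof. ∎

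**Theorem 2.1.** *There is a universal constant $c>0$ with the following property. Fix a test norm and one of these cases:*

- *class (a), with $\varepsilon\le10^{-5}LD$ and $N=N_a$;*
- *class (b), with $\varepsilon\le10^{-5}G$, $\kappa\ge1024$ and $N=N_b$;*
- *class (c), with $\varepsilon\le10^{-5}\sqrt{L\Delta}$ and $N=N_c$.*

*There is a dimension $n$ such that every randomized algorithm making at most $cN$ queries to a local oracle returns, for some $f:\mathbb R^n\to\mathbb R$ in the class, a point with $\|\nabla f(\hat x)\|_\diamond>\varepsilon$ with probability at least $3/4$. The algorithm may know all parameters of the class. For $\ell_q$ norms one can take $n=O(N^4)$.*

*Proof.* We use $f(x)=L\tau^2f_\xi(x/\tau)$ with $\tau>0$. This multiplies curvatures by $L$, gradients by $L\tau$, values by $L\tau^2$ and distances by $\tau$. By Proposition 2.2, it suffices to choose the parameters so that $f$ is in the class, $L\tau$ times the bound (2.5) exceeds $\varepsilon$, and $T$ is at least a constant multiple of $N$. We use (1.1) to absorb numerical factors.

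*Class (a).* Take Family C with $T=m$, $\nu=0$ and $B=8\sqrt m\le8\sqrt{\Gamma(m)}$. Since $\sqrt{c_T}\ge1/e$, the bound (2.5) exceeds

$$\frac1{2100\sqrt{\Gamma(m)}}.\tag{2.8}$$

The function $f_\xi$ is nonnegative and vanishes at $\sum_ib_iv_{i\xi_i}$, a point of norm at most $8m$. So we may take $\tau=D/(8m)$. The scaled bound exceeds $LD/(16800\,m\sqrt{\Gamma(m)})$, and it suffices to choose $m=\lfloor\Psi(LD/(16800\varepsilon))\rfloor$.

*Class (b).* Take Family C with $\nu=2/\kappa$, $B=\sqrt\kappa/4$, $\tau=GB/L$ and any integer $1\le m\le\sqrt\kappa/32$. The requirements of the family hold. By Lemma 2.2, $f$ is $\mu$-strongly convex and $\|\nabla f(0)\|\le G$. The scaled bound is at least

$$\frac{G\,e^{-(T-1)/m}}{48\big(1+32\sqrt{\Gamma(m)/\kappa}\big)}.\tag{2.9}$$

First choose

$$T=m=\big\lfloor\min\{\Phi(10^{-8}\kappa G^2/\varepsilon^2),\ \sqrt\kappa/32\}\big\rfloor .$$

Both $1$ and $\sqrt{\Gamma(m)/\kappa}$ are at most $10^{-4}G/\varepsilon$. So (2.9) is at least $10^4\varepsilon/(1584e)>\varepsilon$. This gives a lower bound of order $\min\{\Phi(\kappa G^2/\varepsilon^2),\sqrt\kappa\}$. The minimum equals $\sqrt\kappa$ when $\varepsilon\le\varepsilon_0$, so the claim follows for $\varepsilon\ge\varepsilon_0/1600^2$.

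For smaller $\varepsilon$, choose $m=\lfloor\sqrt\kappa/32\rfloor$ and $T=1+\lfloor m\log(\varepsilon_0/(1600\varepsilon))\rfloor$. Both $1$ and $\sqrt{\Gamma(m)/\kappa}$ are at most $G/\varepsilon_0$. So (2.9) is at least $1600\varepsilon/1584>\varepsilon$, and $T\ge\frac m2\log(\varepsilon_0/\varepsilon)$.

*Class (c).* Suppose first that $l\Delta<(1600\varepsilon)^2$. Use the convex chain from class (a), now with $\tau=\sqrt{\Delta/L}$ and $T=m=\lfloor\Phi(L\Delta/(2100\varepsilon)^2)\rfloor$. The initial gap is at most $\Delta$, and by (2.8) the scaled bound exceeds $\varepsilon$. This suffices because $N_c\le1600^2\,\Phi(L\Delta/\varepsilon^2)$ in this range.

Otherwise let $K=\lfloor l\Delta/(1600\varepsilon)^2\rfloor\ge1$, and take Family N with

$$m=\lfloor\Phi(L/l)\rfloor,\qquad T=Km,\qquad B=8\sqrt{L/l},\qquad\tau=800\varepsilon/\sqrt{Ll}.$$

The lower curvature is at most $10L/B^2\le l$. The initial gap is at most $L\tau^2(1+9K/4)\le4KL\tau^2\le\Delta$. Since $\Gamma(m)\le L/l$, the scaled bound is at least $\tau\sqrt{Ll}/768>\varepsilon$. Finally, $T=Km$ has the order of $N_c$.

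For $\ell_q$ norms the $v_{ik}$ can be coordinate vectors, so $n=TM=64mT^3=O(N^4)$. ∎

For the Euclidean test norm, the theorem says that neither randomization nor a richer local oracle improves the three rates of [13]. For $l=L$, it says that no admissible test norm improves on $L\Delta/\varepsilon^2$.

## 3 Gradient minimization for convex problems

The procedures in this section take a differentiable function $h$ and a guess $\Lambda$ of its smoothness constant. To *check* a pair $(x,x')$ means to query both points and verify that

$$h(x')\le h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac\Lambda2\|x'-x\|^2,\qquad\|\nabla h(x')-\nabla h(x)\|\le\Lambda\|x'-x\|.$$

If a check fails, the procedure *aborts*, and so does any procedure of this section that called it. This cannot happen if $h$ is $\Lambda$-smooth.

### 3.1 A gap reduction procedure

We need a subroutine that competes with every point of a $\|\cdot\|_*$-ball. For $\ell_p$ balls, its rate is that of [16] up to logarithmic factors. Since we need a composite term, a general norm and no logarithmic loss, we give a direct proof. It combines the accelerated level scheme of [12] with a weighted form of the classical center-of-gravity method.

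We use Grünbaum's inequality for log-concave densities [15, Lemma 5.12]: a closed half-space containing the barycenter of a log-concave probability density has probability at least $1/e$. Let $\psi(y)=\sum_{i=1}^n\sqrt{1+y_i^2}$.

**Lemma 3.1.** *Let $a^1,\dots,a^k$ be Euclidean unit vectors and $p_0=e^{-\psi}$. For $j=1,\dots,k$, let $y^j$ be the barycenter of $p_{j-1}$ and set*

$$p_j(y)=p_{j-1}(y)\exp\big(-[1+\langle a^j,y-y^j\rangle]_+\big).$$

*Let $m\ge1$. If some $y^*$ satisfies $\|y^*\|_*\le m/\omega(m)$ and $\langle a^j,y^*-y^j\rangle\le-13$ for all $j$, then $k\le8m$.*

*Proof.* Each $p_j$ is log-concave. The new factor is at most $1$ everywhere, and at most $1/e$ where $\langle a^j,y-y^j\rangle\ge0$. Grünbaum's inequality gives

$$\textstyle\int p_j\le(1-e^{-1}+e^{-2})\int p_{j-1}\le e^{-1/4}\int p_{j-1}.$$

Let $Y$ have density proportional to $p_0$. Its coordinates are independent and symmetric, with variance at most $\int t^2e^{-|t|}dt\big/\int e^{-1-|t|}dt=2e<6$. Substituting $y=y^*+Y$ and using Jensen's inequality, we get

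$$-\frac k4\ge\log\frac{\int p_k}{\int p_0}\ge-\mathbb E\big[\psi(y^*+Y)-\psi(Y)\big]-\sum_{j=1}^k\mathbb E\big[\langle a^j,Y\rangle-12\big]_+ .$$

Since $[t-12]_+\le t^2/48$, each term of the sum is at most $1/8$. The derivative of $\sqrt{1+t^2}$ is odd, bounded by $1$ and $1$-Lipschitz. So the first expectation is at most $W:=\sum_i\min\{|y_i^*|,|y_i^*|^2\}$. Hence $k\le8W$.

It remains to show $W\le m$. Let $g_i=\operatorname{sign}(y_i^*)\min\{|y_i^*|,1\}$. Then $\langle g,y^*\rangle=W$, $\|g\|_\infty\le1$ and $\|g\|^2\le W$. If $W>m$, we would have

$$W\le\|g\|_\diamond\|y^*\|_*\le\omega(W)\,m/\omega(m)\le\sqrt{Wm}<W,$$

a contradiction. ∎

Below, $\phi:\mathbb R^n\to\mathbb R$ is an explicitly known convex function and $F=h+\phi$.

> **Algorithm 3.1.** $u^+=\mathrm{GR}(h,\phi,\Lambda,u,\delta,R)$
>
> Set $m=\lceil\Phi(700\Lambda R^2/\delta)\rceil$, $d=R\omega(m)/m$, $\lambda=F(u)-\delta$, $\bar x=u$ and $p=e^{-\psi}$.
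>
> Repeat $9m$ times:
>
> 1. Let $\bar y$ be the barycenter of $p$. Set $z=u+d\bar y$ and $\underline x=(1-\frac1m)\bar x+\frac1mz$.
> 2. Let $X=\{x:\ h(\underline x)+\langle\nabla h(\underline x),x-\underline x\rangle+\phi(x)\le\lambda\}$. If $X$ is empty, return $u$. Otherwise let $z^+$ be the Euclidean projection of $z$ onto $X$.
> 3. If $\|z-z^+\|\le13d$, *move*: replace $\bar x$ by $(1-\frac1m)\bar x+\frac1mz^+$ and check $(\underline x,\bar x)$.
> 4. Otherwise *cut*: with $a=(z-z^+)/\|z-z^+\|$, multiply $p(y)$ by $\exp(-[1+\langle a,y-\bar y\rangle]_+)$.
>
> Return whichever of $\bar x$ and $u$ has the smaller value of $F$.

**Proposition 3.1.** *Algorithm 3.1 makes $O(1)\Phi(\Lambda R^2/\delta)$ queries. If it does not abort, then $F(u^+)\le F(u)$. If in addition $h$ is convex and some $x^*$ satisfies $\|x^*-u\|_*\le R$ and $F(x^*)\le F(u)-\delta$, then $F(u^+)\le F(u)-\delta/2$.*

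*Proof.* Only the last claim needs an argument. By convexity, $x^*$ belongs to every set $X$. At a cut, the projection inequality gives

$$\langle a,x^*-z\rangle\le-\|z-z^+\|<-13d .$$

Lemma 3.1 with $y^*=(x^*-u)/d$ shows that there are at most $8m$ cuts. So there are at least $m$ moves.

A move from $\bar x$ to $\bar x^+$ has $\|\bar x^+-\underline x\|\le13d/m$. The check, the convexity of $h$ and $\phi$, and the inclusion $z^+\in X$ give

$$F(\bar x^+)-\lambda\le\Big(1-\frac1m\Big)\big(F(\bar x)-\lambda\big)+\frac{169\Lambda d^2}{2m^2}.$$

After at least $m$ moves we therefore have

$$F(\bar x)-\lambda\le\frac\delta e+\frac{169\Lambda R^2}{2\Gamma(m)}\le\Big(\frac1e+\frac{169}{1400}\Big)\delta<\frac\delta2 .\qquad∎$$

### 3.2 Accumulative regularization with norm penalties

The method of [13] accumulates squared Euclidean distances with increasing weights. We accumulate unsquared dual norms with decreasing weights, in the spirit of Ekeland's principle [7]. A penalty $\sigma\|x-x'\|_*$ changes gradients by at most $\sigma$ in the test norm. It also confines the next subproblem to a $\|\cdot\|_*$-ball, where Proposition 3.1 applies.

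> **Algorithm 3.2.** $\hat x=\mathrm{NAR}(h,\Lambda,x_0,\Delta,\varepsilon)$
>
> Set $\sigma_s=\frac\varepsilon{20}(\frac9{10})^{s-1}$, $\Delta_s=(\frac34)^s\Delta$ and $\phi_0(x)=\frac\varepsilon4\|x-x_0\|_*$. Let $S\ge1$ be the least integer with $\Delta_S\le\varepsilon^2/(128\Lambda)$.
>
> For $s=1,\dots,S$:
>
> 1. Set $\phi_s(x)=\phi_{s-1}(x)+\sigma_s\|x-x_{s-1}\|_*$.
> 2. Set $x_s=\mathrm{GR}\big(h,\phi_s,\Lambda,x_{s-1},\ \Delta_{s-1}/2,\ \Delta_{s-1}/(2\sigma_s)\big)$.
>
> Let $\hat x$ minimize $\langle\nabla h(x_S),x\rangle+\phi_S(x)+\frac\Lambda2\|x-x_S\|^2$. Check $(x_S,\hat x)$ and return $\hat x$.

**Theorem 3.1.** *Algorithm 3.2 makes $O(1)\Phi(\Lambda\Delta/\varepsilon^2)$ queries. Suppose that it does not abort, that $h$ is convex, and that*

$$h(x)+\tfrac\varepsilon4\|x-x_0\|_*\ge h(x_0)-\Delta\qquad\text{for all }x.\tag{3.1}$$

*Then $\|\nabla h(\hat x)\|_\diamond\le\varepsilon$ and $\|\hat x-x_0\|_*\le20\Delta/\varepsilon$.*

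*Proof.* Let $r=\Lambda\Delta/\varepsilon^2$. By Proposition 3.1, stage $s$ makes $O(1)\Phi\big(200r(25/27)^{s-1}\big)$ queries. Since $S\le O(1)(1+\log_+r)$, the total follows from (1.2).

Put $F_s=h+\phi_s$. Note that $F_s\ge F_{s-1}$, with equality at $x_{s-1}$. We show by induction that

$$F_s(x_s)-\inf F_s\le\Delta_s .$$

For $s=0$ this is (3.1). Let $s\ge1$. If no point $x^*$ has $F_s(x^*)\le F_s(x_{s-1})-\Delta_{s-1}/2$, the claim follows from $F_s(x_s)\le F_s(x_{s-1})$. If such a point exists, the induction hypothesis gives

$$\sigma_s\|x^*-x_{s-1}\|_*=F_s(x^*)-F_{s-1}(x^*)\le\Delta_{s-1}/2 .$$

So Proposition 3.1 applies, and

$$F_s(x_s)\le F_{s-1}(x_{s-1})-\Delta_{s-1}/4\le\inf F_{s-1}+\Delta_s\le\inf F_s+\Delta_s .$$

The last check and the strong convexity of the final subproblem give $F_S(\hat x)\le F_S(x_S)-\frac\Lambda2\|\hat x-x_S\|^2$. Hence $\Lambda\|\hat x-x_S\|\le\sqrt{2\Lambda\Delta_S}\le\varepsilon/8$. By optimality of $\hat x$, some $\phi'\in\partial\phi_S(\hat x)$ satisfies

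$$\nabla h(\hat x)+\phi'=\nabla h(\hat x)-\nabla h(x_S)-\Lambda(\hat x-x_S).$$

By the same check, the right side has Euclidean norm at most $\varepsilon/4$. Also $\|\phi'\|_\diamond\le\varepsilon/4+\sum_s\sigma_s\le3\varepsilon/4$. This proves the gradient bound.

Finally, (3.1) and the monotonicity of the values $F_s(x_s)$ give

$$h(x_0)-\Delta+\sigma_1\|\hat x-x_0\|_*\le F_1(\hat x)\le F_S(\hat x)\le F_S(x_S)\le h(x_0),$$

which is the distance bound. ∎

Condition (3.1) holds whenever $h(x_0)-\inf h\le\Delta$. The next section uses the weaker form.

## 4 Parameter-free algorithms

### 4.1 Problems with lower curvature

At a point $u$ we add a quadratic term to $f$ and call GR. If $f$ decreases enough, we move. Otherwise, provided the quadratic term made the function convex, condition (3.1) holds and one call to NAR finishes. The search for $l$ follows the plan of the NASCAR method of [13]: the guess decreases until it is refuted, and increases from then on.

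> **Algorithm 4.1.** $(\hat x,\hat L)=\mathrm{PF}(f,x_0,\varepsilon,L_0)$
>
> If $\|\nabla f(x_0)\|_\diamond\le\varepsilon$, return $(x_0,L_0)$. Otherwise let $\tilde L$ be the first of $L_0,2L_0,4L_0,\dots$ with
> $$f\big(x_0-\nabla f(x_0)/\tilde L\big)\le f(x_0)-\|\nabla f(x_0)\|^2/(2\tilde L).$$
> Set $\tilde l=\tilde L$ and $u=x_0$, and repeat the following round.
>
> 1. Set $h=f+\frac{\tilde l}2\|\cdot-u\|^2$, $\Lambda=\tilde L+\tilde l$, $\delta=\varepsilon^2/(80\tilde l)$ and $u^+=\mathrm{GR}(h,0,\Lambda,u,\delta,8\delta/\varepsilon)$.
> 2. If $h(u^+)\le h(u)-\delta/2$, this is a *descent round*. Set $u=u^+$, and halve $\tilde l$ if no round has yet been rejected.
> 3. Otherwise set $\hat x=\mathrm{NAR}(h,\Lambda,u,\delta,\varepsilon/2)$. If $\|\nabla f(\hat x)\|_\diamond\le\varepsilon$, return $(\hat x,\tilde L)$. If not, the round is *rejected*, and $\tilde l$ is doubled.
>
> Whenever a call aborts, double $\tilde L$ and start a new round.

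**Lemma 4.1.** *If $f$ has lower curvature $l$, then no round with $\tilde l\ge l$ is rejected.*

*Proof.* In such a round $h$ is convex. Suppose that the round reaches step 3 and does not abort, and let $R=8\delta/\varepsilon$. By Proposition 3.1, $h(x)>h(u)-\delta$ whenever $\|x-u\|_*\le R$. Convexity along rays from $u$ then gives, for all $x$,

$$h(x)\ge h(u)-\delta\max\{1,\|x-u\|_*/R\}\ge h(u)-\delta-\tfrac\varepsilon8\|x-u\|_* .$$

This is (3.1) for the call in step 3. By Theorem 3.1,

$$\|\nabla f(\hat x)\|_\diamond\le\|\nabla h(\hat x)\|_\diamond+\tilde l\|\hat x-u\|_*\le\varepsilon/2+40\tilde l\delta/\varepsilon=\varepsilon.\qquad∎$$

**Theorem 4.1.** *Let $f$ belong to class (c), and let $\varepsilon>0$ and $0<L_0\le2L$. Algorithm 4.1 returns $\hat x$ with $\|\nabla f(\hat x)\|_\diamond\le\varepsilon$ and $\hat L\in[L_0,2L]$, after $O(1)\big(N_c+\log(\hat L/L_0)\big)$ queries.*

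*Proof.* Assume that the algorithm does not return at once, so that $\|\nabla f(x_0)\|>\varepsilon$. Let $r=L\Delta/\varepsilon^2$. Since $\bar l\Delta/\varepsilon^2\ge1$, (1.1) gives $\Phi(r)\le N_c$.

The estimate $\tilde L$ is doubled only when $\tilde L<L$, so $\tilde L\le2L$ throughout. The initial search costs $O(1)(1+\log(\hat L/L_0))$ queries and ends with $\tilde l\ge\varepsilon^2/(2\Delta)$.

A descent round decreases $f(u)$ by at least $\varepsilon^2/(160\tilde l)$. Hence

$$\sum_{\text{descent rounds}}1/\tilde l\le160\Delta/\varepsilon^2.\tag{4.1}$$

Together with Lemma 4.1, this shows that $\varepsilon^2/(320\Delta)\le\tilde l\le2L$ throughout. By Proposition 3.1 and Theorem 3.1, each round costs $O(1)\Phi(\tilde L/\tilde l)\le O(1)\Phi(r)$ queries. This covers the final round. We split the others into three groups.

*Aborted rounds.* Each doubles $\tilde L$ and costs $O(1)\Phi(320\tilde L\Delta/\varepsilon^2)$. By (1.2), their total cost is $O(1)(\Phi(r)+\log(\hat L/L_0))$.

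*Rejected rounds, and descent rounds before the first rejection.* Within each of these two kinds, the values of $\tilde l$ are distinct terms of a geometric sequence in $[\varepsilon^2/(320\Delta),2L]$. There are $O(1)(1+\log_+r)$ of them, and each round costs $O(1)\Phi(2L/\tilde l)$. By (1.2), the total is $O(1)\Phi(r)$.

*Descent rounds after the first rejection.* Here $\tilde l\le2l\le2\bar l$ by Lemma 4.1. By (1.1), such a round costs at most $O(1)(2\bar l/\tilde l)\Phi(L/\bar l)$. Summing with (4.1) gives $O(1)N_c$.

Each group is finite, so the algorithm terminates. ∎

For convex $f$ we may take $l=0$, and then $N_c=\Phi(L\Delta/\varepsilon^2)$.

### 4.2 One algorithm for all three classes

For classes (a) and (b), we first reduce the objective gap by Euclidean methods. One of them is the accelerated gradient method with backtracking by factors of two [2, Theorem 4.4]. On class (a), started from $L_0\le L$, it uses $O(1)(j+\log(2L/L_0))$ queries to evaluate a point with gap at most $4LD^2/j^2$.

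Let $\mathrm{PF}_2$ denote Algorithm 4.1 with the Euclidean test norm, for which $\Phi(r)=\max\{1,\sqrt r\}$.

> **Algorithm 4.2.** Input: $x_0$, $\varepsilon$, $L_0$ and the test norm.
>
> For $k=1,2,4,\dots$, run each of the following for at most $k$ queries.
>
> 1. The accelerated gradient method with backtracking, from $x_0$ and $L_0$.
> 2. The restarts $(y_{j+1},L_{j+1})=\mathrm{PF}_2(f,y_j,\|\nabla f(y_j)\|/2,L_j)$ from $y_0=x_0$, stopping if a gradient vanishes.
> 3. $\mathrm{PF}(f,x^k,\varepsilon,L_0)$, where $x^k$ has the least value of $f$ among $x_0$ and the points queried in steps 1 and 2. If this call returns, output its point.

**Theorem 4.2.** *Let $\varepsilon>0$ and $0<L_0\le L$. Let $f$ belong to class (a), (b) or (c), and let $N$ be $N_a$, $N_b$ or $N_c$ accordingly. In every dimension, Algorithm 4.2 outputs $\hat x$ with $\|\nabla f(\hat x)\|_\diamond\le\varepsilon$ after $O(1)\big(N+\log(2L/L_0)\big)$ queries.*

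*Proof.* The budgets double. So it suffices to show that step 3 returns once $k$ exceeds a large universal multiple of $N+\log(2L/L_0)$. For class (c) this follows from Theorem 4.1, because $f(x^k)\le f(x_0)$.

In the other two cases put $r_k=L(f(x^k)-\inf f)/\varepsilon^2$. If $r_k=0$, step 3 returns at once. Otherwise, by Theorem 4.1 with $l=0$, it is enough to prove $\Phi(r_k)\le O(1)N$.

For class (a), step 1 completes $j=\lceil N_a\rceil$ iterations. Since $LD/\varepsilon\le j\sqrt{\Gamma(j)}$, we get $r_k\le4L^2D^2/(j\varepsilon)^2\le4\Gamma(j)$. Thus $\Phi(r_k)\le2j$.

For class (b), recall that $f(x)-\inf f\le\|\nabla f(x)\|^2/(2\mu)$ for all $x$. In particular $r_k\le\kappa G^2/\varepsilon^2$. This settles the case $\varepsilon\ge\varepsilon_0$, in which $N_b=\Phi(\kappa G^2/\varepsilon^2)$.

Now let $\varepsilon<\varepsilon_0$, so that $N_b=\sqrt\kappa\,(1+\log(\varepsilon_0/\varepsilon))$. By Theorem 4.1, the restart from $y_j$ costs $O(1)(\sqrt\kappa+\log(L_{j+1}/L_j))$ queries. The logarithms sum to at most $\log(2L/L_0)$. So step 2 either finds the minimizer or completes $\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ restarts. It therefore queries a point whose gradient has Euclidean norm at most $G\varepsilon/\varepsilon_0$. Hence $r_k\le\kappa G^2/\varepsilon_0^2=\Gamma(\sqrt\kappa)$, and $\Phi(r_k)\le\sqrt\kappa$. ∎

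With $L_0=L$, this matches Theorem 2.1 throughout the range of that theorem. Some initial scale information is necessary. Without it, no bound depending only on $LD/\varepsilon$ is possible, even in one dimension [22, Theorem 2.1].

## 5 Concluding remarks

In the ranges of Theorem 2.1, the test norm affects the dimension-free complexity of the three problems of [13] only through the function $\omega$. Their rates are optimal for the Euclidean norm. For each $\ell_q$ norm with $q>2$, the exponents of $LD/\varepsilon$ and of $L/l$ fall below $1/2$, as does the exponent of $\kappa$ at fixed relative accuracy.

Three questions remain open. First, our algorithms use exact barycenters and function values. We do not know whether a gradient-only method with inexpensive iterations attains the same rates. Second, our $\ell_q$ lower bounds use dimension $O(N^4)$, and the smallest dimension in which they hold is unknown. Third, [13] also treats projected gradients for constrained and composite problems. In a general test norm, the complexity of those problems may depend on the shape of the feasible set.

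## References

1. Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
2. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 2009.
3. B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
4. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.
5. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. Math. Program. 185, 2021.
6. J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. Math. Program., 2024.
7. I. Ekeland. On the variational principle. J. Math. Anal. Appl. 47, 1974.
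8. C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. COLT, 2015.
9. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 2015.
10. D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. J. Optim. Theory Appl. 188, 2021.
11. J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas, E. Ryu. Mirror duality in convex optimization. Preprint, 2023.
12. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 149, 2015.
13. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv preprint, 2023.
14. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
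15. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 2007.
16. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
17. D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
18. A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity 8, 1992.
19. Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. Optim. Methods Softw. 36, 2021.
20. N. Pelleriti, M. Shiran, D. Martínez-Rubio, M. Zimmer, S. Pokutta. Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization. arXiv:2609.01122, 2026.
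21. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
22. S. Yang, Y. Yang. Optimal parameter-free gradient minimization in $\ell_p$ geometry. arXiv:2608.26688, 2026.
23. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
24. C. Zhu, R. Byrd, P. Lu, J. Nocedal. Algorithm 778: L-BFGS-B. ACM Trans. Math. Softw. 23, 1997.
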